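# Depth as a Route to Exponential Storage Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The product-of-sums Hopfield network (PSHN) of Dohmatob is a sparsely wired self-attention layer which retrieves $\exp(cN\log\log N/\log N)$ random patterns from noisy cues. We ask what is gained by stacking such layers. Repeating one layer gains nothing to leading order, but two different layers already have exponential capacity. We determine the exact exponential rate of deep stacks. It is reached at bounded depth, and above it no stack of depth $o(N/\log N)$ can even lower the fraction of wrong bits. Two layers never reach this rate, while three suffice when at least half of the cue is masked. By contrast, a single layer needs exponentially many heads to retrieve all of exponentially many memories, whatever its learning rule.

## 1 Introduction

A Hopfield network [10] completes a stored pattern from a damaged copy. With pairwise connections, $N$ neurons do this exactly for about $N/\log N$ random patterns [14]. Higher-order interactions give polynomial capacity [12], and exponential interactions give exponential capacity [3, 5]. Dohmatob [6] proposed another design, the PSHN. It splits the neurons into groups, compares the cue with each memory within each group, and multiplies the results. Its update is a form of self-attention. For noisy cues, [6] gives a capacity just short of exponential and leaves upper bounds open.

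Attention is normally used with several layers and several heads. We study what each of these resources does for the PSHN, and obtain the following results.

- *A depth hierarchy.* With groups of equal size, $L$ layers store $\exp\big((c_L+o(1))N\log\log N/(\log N)^{1/L}\big)$ patterns and no more, for an explicit $c_L$. The case $L=1$ supplies the PSHN upper bound missing from [6].
- *The exact exponential rate.* With unequal groups, two layers store exponentially many patterns. Our main result, Theorem 3.2, gives the best rate of deeper stacks. Its converse follows the whole retrieval trajectory, although all layers share the same memories.
- *Heads versus depth.* Subexponentially many heads in one layer cannot match two layers. There is also a single skeleton whose capacity is subexponential after one update and exponential after two.

Earlier work is discussed in Appendix A, and the proofs are in Appendices B–F.

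## 2 Stacks of Product-of-Sums Layers

**The Layer.** The memories $x^{(1)},\dots,x^{(M)}$ are independent and uniform in $\{\pm1\}^N$. We write $uv$ for the coordinatewise product of two patterns, and $v_\sigma:=\prod_{n\in\sigma}v_n$. Given a partition $\mathcal G=(G_1,\dots,G_k)$ of $[N]$, set
$$a_i(v):=\sum_{n\in G_i}v_n,\qquad c_i(v):=\prod_{j\ne i}a_j(v).$$
The skeleton $\mathcal T(\mathcal G)$ consists of the $\prod_i|G_i|$ sets with exactly one neuron in each group. Its weights are $\omega(\sigma):=\sum_\mu x^{(\mu)}_\sigma$. The field at a neuron $n\in G_i$ is
$$\Delta_n(y):=\sum_{\sigma\in\mathcal T(\mathcal G),\,\sigma\ni n}\omega(\sigma)\,y_{\sigma\setminus\{n\}}=\sum_{\mu=1}^M c_i(x^{(\mu)}y)\,x_n^{(\mu)}.\tag{1}$$
The layer outputs $T_n(y):=\operatorname{sign}\Delta_n(y)$, and a neuron with zero field keeps its state.

A *stack* of depth $L$ applies the layers of partitions $\mathcal G^1,\dots,\mathcal G^L$ in turn. The partitions are fixed before the memories are drawn, and all layers hold the same memories. A stack is *uniform* if all groups in all layers have the same size. This is the attention layer of [6] with the coordinates shuffled between layers.

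**The Cue.** Fix $\theta\in(0,1)$ and put $\rho:=\theta/2$. The cue is $y=x^{(1)}z$, where the signs $z_n$ are independent of each other and of the memories, with $\mathbb P(z_n=-1)=\rho$.

**Definition 2.1.** *A sequence of stacks stores $M=M(N)$ patterns if its output equals $x^{(1)}$ with probability $1-o(1)$, uniformly over all numbers of memories between $1$ and $M$. The rate $R_L(\theta)$ is the supremum of the $r\ge0$ for which stacks of depth $L$ can store $\lfloor e^{rN}\rfloor$ patterns.*

In [6], a random set of $\lfloor\theta N\rfloor$ coordinates is instead reset to $-1$. Then $z$ is exchangeable with $\operatorname{Bin}(\lfloor\theta N\rfloor,1/2)$ negative entries. By the local limit theorem, this law and ours are mutually contiguous. Success depends only on $z$ and on the patterns $x^{(\mu)}x^{(1)}$, $\mu\ge2$, which are uniform and independent of $z$ in both models. The capacities are therefore the same.

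**What One Layer Does.** The next lemma is read off from (1).

**Lemma 2.1.** *Let $M=1$, and write the input and output of a layer as $x^{(1)}v$ and $x^{(1)}v'$.*

*(i) If no $a_i(v)$ vanishes, then $v'=s\cdot\operatorname{sign}a_i(v)$ on $G_i$, where $s=\prod_j\operatorname{sign}a_j(v)$. In particular, $v'=\mathbf 1$ if $k$ is odd and all group sums have the same sign.*

*(ii) Otherwise $v'=v$, except possibly on one group, whose sum is zero.*

Thus a layer takes a majority vote in each group, up to a global sign. Reliable votes require large groups, whereas distinguishing exponentially many memories requires many small ones. In a stack, the neurons can take turns at these two tasks.

## 3 Analysis of Storage Capacity

### 3.1 Groups of Equal Size

Let $I:=-\frac12\log(\theta(2-\theta))$ and
$$\Phi_L(N):=\frac1L\Big(\frac{I}{2^{L-1}}\Big)^{1/L}\frac{N\log\log N}{(\log N)^{1/L}}.$$
When constructing uniform stacks, we may lower $N$ by $(\log N)^{O(1)}$ to meet divisibility conditions.

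**Theorem 3.1.** *(a) If a single partition, with arbitrary group sizes and applied any number of times, stores $M$ patterns, then $\log M\le(1+o(1))\Phi_1(N)$. In particular, $R_1(\theta)=0$.*

*(b) For each fixed $L$, uniform stacks of depth $L$ can store $M$ patterns with $\log M=(1+o(1))\Phi_L(N)$, and no more.*

### 3.2 The Exact Exponential Rate

Let $S_g:=z_1+\dots+z_g$, let $U_g$ be a sum of $g$ independent uniform signs, and put $p_g:=\mathbb P(S_g<0)$. Define
$$R(\theta):=\max_{g\text{ odd}}\ \max_{0\le q\le2}\frac{F(g,q)}g,\qquad F(g,q):=q\,\mathbb E\log|S_g|-\log\mathbb E|U_g|^q.\tag{2}$$
The maximum is positive and is attained at some $(g_*,q_*)$; see Appendix B.1.

**Theorem 3.2.** *Fix $\theta\in(0,1)$ and write $R=R(\theta)$.*

*(a) Let $M\ge e^{rN}$ with $r>R$. For every stack of depth $o(N/\log N)$, with probability $1-o(1)$ the output differs from $x^{(1)}$ in at least $(\rho-o(1))N$ coordinates.*

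*(b) There is $L_0(\theta)$ such that $R_L(\theta)=R$ for all $L\ge L_0(\theta)$. For $\theta\ge1/2$, one can take $L_0=3$.*

*(c) Two layers have a positive but strictly smaller rate:*
$$\frac1R+\frac2{\log3}\ \le\ \frac1{R_2(\theta)}\ \le\ \frac1R+\frac{2}{(1-2p_{g_*})\log3}.$$

*(d) Uniform stacks of depth $O(\log\log N)$ store $\lfloor e^{rN}\rfloor$ patterns for every $r<R$.*

For $\theta\ge1/2$, the hierarchy is therefore
$$0=R_1<R_2<R_3=R_4=\dots=R.$$
As $\theta\to0$, the two-layer rate tends to $\frac15\log3$ and the deep rate to $\frac13\log3$. At $\theta=1/4$, the choice $(g,q)=(7,2)$ gives $R\ge0.173$. For comparison, Shannon's limit for an arbitrary decoder is about $0.316$ there.

### 3.3 Adversarial Errors

For worst-case errors, the gap between one and two layers is wider.

**Proposition 3.1.** *There is a two-layer stack which, with $\lfloor e^{N/20}\rfloor$ memories and with probability $1-o(1)$, maps every pattern within Hamming distance $N/100$ of any memory to that memory. A single partition, applied any number of times, can do this only for $N^{O(1)}$ memories.*

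## 4 Heads Versus Depth

A layer with $H$ *heads* has the skeleton $\mathcal T(\mathcal G^1)\cup\dots\cup\mathcal T(\mathcal G^H)$, with field given by the first expression in (1). The following bound allows any learning rule.

**Theorem 4.1.** *Let $M\ge e^{rN}$ for a fixed $r>0$, and let $\log H=o(N)$. Let the weights of an $H$-head layer be arbitrary real functions of the memories, and give each memory its own independent cue. With probability $1-o(1)$, the layer fails on at least $\eta M$ cues, where $\eta=e^{-o(N)}$. If $H$ is bounded, then $\eta$ is bounded away from zero.*

The two-layer stack in Theorem 3.2(c) fails with exponentially small probability. At a small enough exponential load, it therefore retrieves all memories from their cues. By Theorem 4.1, one layer needs exponentially many heads to do the same.

A second head does help when the update is repeated.

**Proposition 4.1.** *There is a two-head skeleton, with the usual weights $\omega$, whose update applied twice stores $\lfloor e^{rN}\rfloor$ patterns for every $r<R(\theta)/4$.*

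This network has one skeleton and one energy, so it is an abstract Hopfield network in the sense of [6]. Its one-step capacity is subexponential by Theorem 4.1.

## 5 Biological Plausibility of Stacks

Using running products, a layer needs $O(N)$ two-body connections per memory. Stacks of bounded depth keep this count, although their products still have an exponential dynamic range.

**Remark 5.1.** Inexact multiplication is raised as a concern in [6]. Suppose each binary multiplication is off by a factor in $[e^{-\delta},e^{\delta}]$, independently of the memories. Each coefficient $c_i$ then changes by a factor of at most $e^{\delta N}$ in either direction. The proof of Lemma B.3 goes through with its bound multiplied by $e^{4\delta N}$, so the constructions of Theorem 3.2 lose at most $4\delta$ in rate.

## 6 Concluding Remarks

The quasi-exponential capacity of the PSHN comes from using a single partition. A second partition removes the obstacle, and boundedly many reach the rate (2). Two gaps remain. We bracket $R_2(\theta)$ but do not determine it exactly. Also, when $H\to\infty$, Theorem 4.1 does not exclude one-step retrieval of all but a vanishing fraction of the memories.

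# Appendix

## A Related Work

The closest work is [6], which introduced the layer (1). Exponential capacity is known for other architectures. These include exponential interactions [3, 5, 13], an exponential of a product of overlaps [1], and a threshold network whose memories are combinations of shared components [17]. None of these results covers stacks of the layer (1).

| Network | Reference | Logarithm of robust capacity |
|---|---|---|
| Exponential interactions | [3, 5] | $\Theta(N)$ |
| One PSHN layer | [6] | $\Omega(N\log\log N/\log N)$ |
| One PSHN layer, iterated | Theorem 3.1 | $\sim\Phi_1(N)$ |
| $L$ uniform layers | Theorem 3.1 | $\sim\Phi_L(N)$ |
| Two layers | Theorem 3.2 | $\Theta(N)$, with rate below $R(\theta)$ |
| Deep stacks | Theorem 3.2 | $\sim R(\theta)N$ |

Table 1: Capacity at a fixed corruption level, for the best choice of partitions.

Several ingredients are borrowed. The uniform construction uses recursive majority [18] on the grid of a product code [7]. Alternating between two parts of a pattern goes back to bidirectional memories [11]. The function $F$ is the expression defining generalized mutual information in mismatched decoding [15]; the restriction $q\le2$ arises because crosstalk terms add with random signs. The counting step in Theorem 4.1 follows Cover [4].

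For softmax networks, Lucibello and Mézard [13] compute a one-step retrieval threshold and conjecture that further steps do not improve it. Theorem 3.2(a) is a statement of this kind for PSHN stacks, and does not address their model. Its proof uses the stability of weighted majorities, in the spirit of [2, 16].

## B Preliminaries

### B.1 Technical Notations and Elementary Bounds

We write w.h.p. for "with probability $1-o(1)$", and $h$ for binary entropy in nats. Positive constants $c,C$ may depend on fixed parameters. Chernoff's bound and Stirling's formula give
$$c\,g^{-1/2}e^{-Ig}\le p_g\le e^{-Ig}.\tag{3}$$
For odd $g$, a majority vote does not increase the error probability, so $p_g\le\rho$.

We have $F(1,q)=F(g,0)=0$. Since $\mathbb E|U_g|^q\ge g^{q-2}\mathbb EU_g^2=g^{q-1}$, we also have $F(g,q)<\log g$ for odd $g\ge3$. Moreover, $F(g,2)=\mathbb E\log(S_g^2/g)\to\infty$ along odd $g$. Hence (2) is positive and attained, with $g_*\ge3$ and $q_*>0$, and
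$$R<\frac{\log g_*}{g_*}\le\frac{\log3}3,\qquad R\le\log2-h(\rho)\le(1-2\rho)\log2.\tag{4}$$
The second chain uses the Gibbs inequality $\mathbb E_Qf-\log\mathbb E_Pe^f\le\mathrm{KL}(Q\|P)$ and the concavity of $h$.

**Lemma B.1.** *Let $g$ be odd, and let $v_1,\dots,v_g$ be independent signs with $|\mathbb Ev_n|\le1-\theta$. Then $\mathbb E\log|\sum_nv_n|\le\mathbb E\log|S_g|$. In particular, $\mathbb E\log|S_g|$ is nonincreasing in $\theta$.*

*Proof.* The left side is affine in each $\mathbb Ev_n$, so we may assume $v=uz$ for a fixed $u$. Generate $z_n$ by freezing it at $1$ with probability $1-\theta$, and otherwise drawing it uniformly. Given the frozen set, the two sums have the laws of $b+U_j$ and $b'+U_j$, where $|b|\le b'$ and $b\equiv b'\pmod 2$. For $b,t\ge0$ with $t\equiv b+j\pmod2$,
$$\mathbb P(|b+U_j|\le t)-\mathbb P(|b+2+U_j|\le t)=\mathbb P(U_j=t-b)-\mathbb P(U_j=t+b+2)\ge0.$$
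Thus $|b'+U_j|$ stochastically dominates $|b+U_j|$. □

### B.2 Signal and Crosstalk

The second bound below is a form of Esseen's inequality [9].

**Lemma B.2.** *Let $Z_m$ be a sum of $m$ independent copies of a symmetric variable $X$, and let $\psi(t):=\mathbb E\min(1,X^2/t^2)$. For $t>0$ and an absolute constant $C$,*
$$\mathbb P(|Z_m|\ge t)\le m\psi(t),\qquad\sup_b\mathbb P(|b+Z_m|\le2t)\le\frac C{\sqrt{m\psi(t)}}.$$

*Proof.* For the first bound, use a union bound on the events $|X_j|\ge t$ and Chebyshev's inequality on the truncated sum.

For the second, consider a sum of real numbers $b_j$ with independent uniform signs. It falls in a given interval of length $4t$ with probability at most $C/\sqrt d$ if $d$ of the $|b_j|$ are at least $t$ [8]. By Berry–Esseen, the probability is at most $Ct/(\sum b_j^2)^{1/2}$ if all $|b_j|\le t$.

Condition on the $|X_j|$ and put $\Sigma:=\sum_j\min(1,X_j^2/t^2)$. Either the terms with $|X_j|\ge t$ or the remaining terms supply half of $\Sigma$. In both cases the conditional probability is at most $C/\sqrt\Sigma$. Finally, $\operatorname{var}\Sigma\le\mathbb E\Sigma=m\psi(t)$, so $\mathbb P(\Sigma<m\psi(t)/2)\le4/(m\psi(t))$. □

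At a fixed input, the contribution of a fresh memory to $\Delta_n$, $n\in G_i$, has the law of $X:=\xi_nc_i(\xi)$ with $\xi$ uniform. This law is symmetric, and we denote its function $\psi$ by $\psi_i$. For $0<q\le2$, define the *margin* of a layer at the error pattern $v$ by
$$\Lambda_q(v):=\sum_i\Big(q\log|a_i(v)|-\log\mathbb E|U_{|G_i|}|^q\Big).$$
In particular, $\Lambda_2(v)=\sum_i\log(a_i(v)^2/|G_i|)$.

**Lemma B.3.** *Fix $v$. On input $x^{(1)}v$, the output of a layer differs from its output with $x^{(1)}$ stored alone with probability at most $2N^3Me^{-\Lambda_q(v)}$.*

*Proof.* We may assume that no $a_i(v)$ vanishes. Neuron $n\in G_i$ is affected only if its crosstalk has magnitude at least $t=|c_i(v)|$. Since $\mathbb E|U_g|^q\ge\mathbb P(U_g\ne0)\ge1/2$,
$$\psi_i(t)\le\frac{\mathbb E|X|^q}{t^q}=e^{-\Lambda_q(v)}\frac{|a_i(v)|^q}{\mathbb E|U_{|G_i|}|^q}\le2N^2e^{-\Lambda_q(v)}.$$
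Apply Lemma B.2 and sum over $n$. □

Let $z^0=z,z^1,\dots,z^L$ be the successive error patterns when $x^{(1)}$ is stored alone. They depend only on $z$. Conditioning on $z$ and applying Lemma B.3 to each layer gives the following test.

**Retrieval criterion.** *A stack of depth $L\le N$ stores $M$ patterns if, w.h.p., $z^L=\mathbf1$ and each layer $\ell$ has margin at least $\log M+5\log N$ at $z^{\ell-1}$, for some $q$.*

### B.3 The Sign Symmetry of a Layer

Given $\mathcal G$, let $[x]$ be the class of patterns obtained from $x$ by flipping an even number of whole groups. The weights of the layer depend on the memories only through their classes. Put $\Pi(\mathcal G):=\prod_i(1-p_{|G_i|})$, and write $\mathrm{Ent}$ for entropy.

**Lemma B.4.** *(i) A function of $y$, $[x^{(1)}]$ and $x^{(2)},\dots,x^{(M)}$ equals $x^{(1)}$ with probability at most $2\Pi(\mathcal G)$.*

*(ii) Let $W$ be a symmetric function of the memories. A function of $y$, $W$ and $[x^{(1)}],\dots,[x^{(M)}]$ equals $x^{(1)}$ with probability at most $2\Pi(\mathcal G)+\sqrt{\mathrm{Ent}(W)/(2M)}$.*

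*Proof.* (i) Since $y$ is independent of $z$, the task is to guess $z$ from $[z]$. If $z$ were known only up to a sign on each group, the best success probability would be
$$\prod_i\Big(\mathbb P(S_{|G_i|}>0)+\tfrac12\mathbb P(S_{|G_i|}=0)\Big)\le\Pi(\mathcal G).$$
The class $[z]$ reveals one more bit, which at most doubles this probability.

(ii) Give every memory an independent cue, and let $\mathcal A$ record all cues and classes. The memories are independent given $\mathcal A$. Their conditional mutual informations with $W$ therefore sum to at most $\mathrm{Ent}(W)$, and by symmetry each is at most $\mathrm{Ent}(W)/M$. By Pinsker's inequality, making $W$ conditionally independent of $x^{(1)}$ changes the success probability by at most $\sqrt{\mathrm{Ent}(W)/(2M)}$. The bound of (i) then applies. □

**Corollary B.1.** *(i) If $\Pi(\mathcal G)$ is bounded away from zero, then $\log|\mathcal T(\mathcal G)|\le(1+o(1))\Phi_1(N)=o(N)$.*

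*(ii) If a stack using $D$ distinct sets $\sigma$ succeeds with probability bounded away from zero at load $M$, then $\log M\le\log D+O(\log N)$.*

*Proof.* (i) We have $\sum_ip_{|G_i|}=O(1)$. By (3), at most $N^{1-\varepsilon+o(1)}$ groups have size at most $t:=(1-\varepsilon)I^{-1}\log N$. The other groups contribute at most $N(\log t)/t$ to $\sum_i\log|G_i|$. Let $\varepsilon\to0$.

(ii) Apply Lemma B.4(ii) to the partition into singletons, with $W$ the list of weights. Here $\Pi=(1-\rho)^N$ and $\mathrm{Ent}(W)\le D\log(M+1)$. Thus $M\le CD\log(M+1)$, and the claim follows because $D\le2^N$. □

## C Proofs of Theorems 3.1 and 3.2(d): Uniform Stacks

### C.1 Upper Bounds

Theorem 3.1(a) follows from Lemma B.4(i) and both parts of Corollary B.1.

For (b), put $\gamma:=(2^{L-1}I^{-1}\log N)^{1/L}$, so that $\Phi_L\sim N(\log\gamma)/\gamma$. With group size $g$, Corollary B.1(ii) gives $\log M\le(N/g)\log g+O(\log N)$. It suffices to show that a stack with $g\le(1-\varepsilon)\gamma$ fails with one memory.

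By Lemma 2.1, each layer has the following property:

(∗) All neurons that agree with a strict majority of their group are multiplied by one common sign.

For a neuron $n$, let $C_L:=\{n\}$. For $\ell=L,\dots,2$, form $C_{\ell-1}$ by replacing each $m\in C_\ell$ with $\lfloor g/2\rfloor+1$ neurons of its group in $\mathcal G^\ell$, including $m$. Let $E_n^\pm$ be the event that each $m\in C_1$ has $z_m=\pm1$ and agrees with a strict majority of its group in $\mathcal G^1$. If $E_n^+$ and $E_{n'}^-$ both occur, then (∗) and induction give $z^L_n=-z^L_{n'}$, so retrieval fails.

Increasing events are positively correlated under a product measure, as are decreasing events (Harris's inequality). Together with (3), this gives
$$\mathbb P(E_n^\pm)\ge(\rho\,p_g)^{(g/2+1)^{L-1}}\ge N^{-1+\varepsilon-o(1)}.$$
These events depend only on the inputs linked to $n$ by a chain of groups, one from each layer. There are at most $g^L$ such inputs, and each input is linked to at most $g^L$ outputs. We can thus choose $N/g^{2L}=N^{1-o(1)}$ neurons whose events depend on disjoint inputs. W.h.p. events of both signs occur among them. □

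### C.2 Constructions

Let $g\ge3$ be odd, and let $N$ be an odd multiple of $g^L$. Index the neurons by $[g]^L\times[N/g^L]$, and take the lines in direction $\ell$ as the groups of layer $\ell$.

By Lemma 2.1(i), up to a global sign, $z^\ell$ is constant on blocks of $g^\ell$ neurons, with independent values given by recursive majorities. Their error probabilities satisfy
$$\pi_0=\rho,\qquad\pi_1\le e^{-Ig},\qquad\pi_{\ell+1}\le\min\{\pi_\ell,(4\pi_\ell)^{g/2}\}.$$
If $\pi_L=o(1/N)$, then w.h.p. all group sums in the last layer have the same sign. Their number is odd, so $z^L=\mathbf1$.

For Theorem 3.1(b), take $g\sim(1+\varepsilon)\gamma$. Then $-\log\pi_L\ge(1-o(1))Ig^L/2^{L-1}$, so $\pi_L=o(1/N)$. Up to sign, each group sum $a_i$ is a sum of $g$ independent signs of mean at least $1-\theta$. Since $|a_i|\ge1$, Hoeffding's inequality gives
$$\mathbb E\log\frac g{|a_i|}\le\log\frac2{1-\theta}+e^{-(1-\theta)^2g/8}\log g=O(1).$$
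By Markov's inequality, w.h.p. every layer has
$$\Lambda_2=\frac Ng\log g-2\sum_i\log\frac g{|a_i|}=(1-o(1))\frac Ng\log g.$$
Apply the retrieval criterion and let $\varepsilon\to0$ slowly.

For Theorem 3.2(d), take $g=g_*$. Majority strictly reduces every error probability in $(0,1/2)$, so $\pi_\ell\to0$. The recursion then gives $\pi_L\le N^{-2}$ for some $L=O(\log\log N)$. The margin $\Lambda_{q_*}$ of layer $\ell$ is $g^{\ell-1}$ times a sum of $N/g^\ell$ independent bounded variables. Each has mean at least $gR$ by Lemma B.1. Since $g^L=(\log N)^{O(1)}$, Hoeffding's inequality shows that w.h.p. all margins are at least $(R-o(1))N$. □

## D Proof of Theorem 3.2(a): The Converse for Deep Stacks

Fix $\varepsilon>0$, and choose $g_0\ge2$ such that $\log(2g^2)\le\varepsilon g/4$ for all $g>g_0$. Call a group *small* if its size is at most $g_0$, and *large* otherwise. Let $N_0(\mathcal G)$ be the number of neurons in small groups.

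### D.1 A Uniform Bound on the Signal

**Lemma D.1.** *There is $c>0$ such that the following holds for large $N$. For every partition $\mathcal G$ and group index $i$, there is $t_i\ge0$ with*

*(i) $\mathbb P(|c_i(uz)|>t_i)\le e^{-cN}$ for every fixed $u\in\{\pm1\}^N$;*

*(ii) either $t_i=0$, or $\psi_i(t_i)\ge\exp(-RN_0(\mathcal G)-\varepsilon N)$.*

*Proof.* Discard $G_i$, and put $\delta:=\varepsilon/(4\log(2g_0^2))$. Suppose that at least $\delta N$ of the remaining groups are small and of even size. Each has sum zero with probability at least $\rho^{g_0}$, independently, so $t_i=0$ works.

Otherwise, call a group *irregular* if it is large or of even size. By the choices of $g_0$ and $\delta$,
$$\sum_{G\text{ irregular}}\log(2|G|^2)\le\varepsilon N/2.$$
For odd $g\le g_0$, let $k_g$ be the number of groups of size $g$, and put $\lambda_g:=\mathbb E\log|S_g|$. Set
$$t_i:=e^{\varepsilon N/10}\prod_ge^{k_g\lambda_g}\prod_{G\text{ irregular}}|G|.$$
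Lemma B.1 and Hoeffding's inequality give (i).

For (ii), use $\min(1,ab)\ge\min(1,a)\min(1,b)$, the independence of the groups, and $\mathbb P(|U_g|\ge1)\ge1/2$. This yields
$$\psi_i(t_i)\ge e^{-\varepsilon N/5-\varepsilon N/2}\prod_g\Psi_g(k_g),\qquad\Psi_g(k):=\mathbb E\min\Big(1,e^{2\sum_{j\le k}(Y_j-\lambda_g)}\Big),$$
where the $Y_j$ are independent copies of $Y=\log|U_g|$. The law $P$ of $Y$ has finite support. Summing over empirical distributions $Q$ gives
$$\lim_{k\to\infty}-\frac1k\log\Psi_g(k)=\min_Q\max_{0\le q\le2}\Big\{\mathrm{KL}(Q\|P)+q(\lambda_g-\mathbb E_QY)\Big\}.$$
The expression in braces is convex in $Q$ and linear in $q$, so the minimum and maximum may be exchanged. Since $\min_Q\{\mathrm{KL}(Q\|P)-q\mathbb E_QY\}=-\log\mathbb E|U_g|^q$, the limit equals $\max_qF(g,q)\le gR$.

Hence $\Psi_g(k)\ge c\,e^{-k(gR+\varepsilon/5)}$ for all $k\ge0$ and all odd $g\le g_0$. Multiplying these finitely many bounds proves (ii). □

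### D.2 Decoupling the Layers

The input of a later layer depends on the memories, so its crosstalk is not a sum of independent terms. We restore independence by reserving a batch of memories for each layer. Each batch is large enough to hide the signal, but too small to have affected earlier layers.

**Proposition D.1.** *Let $r>3\varepsilon$, $M\ge\lfloor e^{rN}\rfloor$ and $L=o(N/\log N)$. Suppose $RN_0(\mathcal G^\ell)\le(r-3\varepsilon)N$ for every $\ell$. With probability $1-O(1/N)$, the output of the stack equals a pattern $\tilde y$ that is a function of $y,x^{(2)},\dots,x^{(M)}$ alone.*

*Proof.* Split the memories other than $x^{(1)}$ into batches $\mathcal B_1,\dots,\mathcal B_L$. For $\ell\ge2$, give $\mathcal B_\ell$ the size $M_\ell:=\lceil e^{(r-\varepsilon)N}\rceil N^{9(L-\ell)}$, and put the remaining $M_1$ memories in $\mathcal B_1$. Since $N^{9L}=e^{o(N)}$, for large $N$ and every $\ell$ we have
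$$M_\ell\ge e^{(r-\varepsilon)N},\qquad\sum_{j>\ell}M_j\le2N^{-9}M_\ell.\tag{5}$$
Set $\tilde y^0:=y$. Let $\tilde y^\ell$ be the output of layer $\ell$ on input $\tilde y^{\ell-1}$ when that layer holds only $\mathcal B_1,\dots,\mathcal B_\ell$. We show that restoring the omitted memories rarely changes this output.

Fix $\ell$ and a neuron $n$ in the $i$th group of $\mathcal G^\ell$. Condition on $y$ and $\mathcal B_1,\dots,\mathcal B_{\ell-1}$. This fixes $\tilde y^{\ell-1}$ and leaves the law of $z$ unchanged. The full field at this input is
$$b+Z+V+\zeta.$$
Here $b$ is fixed, $Z$ comes from $\mathcal B_\ell$, $V$ comes from the later batches, and $\zeta$ comes from $x^{(1)}$. Both $Z$ and $V$ are sums of independent copies of $X$. Since $x^{(1)}=yz$, we have $|\zeta|=|c_i(uz)|$ for the fixed pattern $u=y\tilde y^{\ell-1}$.

The fields $b+Z$ and $b+Z+V+\zeta$ give different updates only if one of the following events occurs:
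$$E_1:=\{\zeta\ne0,\ |b+Z|\le2|\zeta|\},\qquad E_2:=\{V\ne0,\ |b+Z|\le2|V|\}.$$

If $t_i=0$, Lemma D.1 gives $\mathbb P(E_1)\le e^{-cN}$. Otherwise $M_\ell\psi_i(t_i)\ge e^{\varepsilon N}$, and Lemma B.2 gives $\mathbb P(E_1)\le e^{-cN}+Ce^{-\varepsilon N/2}$.

For $E_2$, put $\tau:=N^6/M_\ell$. If $\mathbb P(X\ne0)\le\tau$, then $\mathbb P(V\ne0)\le2N^{-3}$ by (5). Otherwise choose $t$ with $\psi_i(t)=\tau$. This is possible because $\psi_i$ passes continuously from $\mathbb P(X\ne0)$ to $0$. Lemma B.2 and (5) give
$$\mathbb P(E_2)\le\mathbb P(|V|\ge t)+\mathbb P(|b+Z|\le2t)\le(2+C)N^{-3}.$$

There are at most $N^2$ pairs $(\ell,n)$. So, with probability $1-O(1/N)$, every full layer maps $\tilde y^{\ell-1}$ to $\tilde y^\ell$. Take $\tilde y:=\tilde y^L$. □

*Proof of Theorem 3.2(a).* Apply Proposition D.1 with $\varepsilon=(r-R)/3$. The pair $(y,\tilde y)$ is independent of $z$, and $x^{(1)}=yz$. Given this pair, the events $\tilde y_n\ne x^{(1)}_n$ are independent, each with probability at least $\rho$. Hoeffding's inequality completes the proof. □

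## E Proofs of Theorem 3.2(b, c): Bounded Depth

To divide a set into *cells* means to split it into groups of size $g_*$, with fewer than $g_*$ singletons left over. A layer that uses these groups replaces $z$ on each cell by its majority, up to a global sign. These majorities are independent, and each has mean at least $1-\theta$. The contribution of a full cell to $\Lambda_{q_*}(z)$ has mean $g_*R$.

### E.1 Reaching the Optimal Rate

Write $g_*$ as a sum of twos and threes, and let $e^{\kappa g_*}$ be the product of the summands. Then $\kappa\ge\frac12\log2$. The product is at least the sum, so $\kappa>R$ by (4).

Let $L\ge3$. Layer 1 divides $[N]$ into cells. W.h.p. its margin is $(R-o(1))N$, and $z^1=\pm w$, where $w$ is the pattern of cell majorities.

Split the cells into blocks $A_2,\dots,A_L$ of $N/(L-1)+O(1)$ neurons each. In layer $\ell\ge2$, the block $A_\ell$ is one group. Every full cell outside it is cut into the chosen twos and threes, and singletons are left as they are.

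W.h.p. $w$ has positive sum on every block. By Lemma 2.1(i) and induction, up to a global sign, $z^\ell$ equals $1$ on $A_2\cup\dots\cup A_\ell$ and equals $w$ elsewhere. In particular, the input of layer $\ell\ge2$ is constant on each piece, so
$$\Lambda_2\ge\frac{L-2}{L-1}\kappa N-O(\log N).$$
The input of the last layer is constant outside $A_L$. We may therefore merge two pieces there, if needed, to make the number of groups odd. Then $z^L=\mathbf1$, and the retrieval criterion gives
$$R_L\ge\min\Big\{R,\ \frac{L-2}{L-1}\kappa\Big\}.$$
For large $L$ the minimum is $R$, and part (a) gives equality. If $\theta\ge1/2$, then (4) gives $R\le\log2-h(1/4)<0.131<\frac14\log2\le\kappa/2$. Thus $L=3$ suffices. □

### E.2 A Two-Layer Construction

Put $\kappa':=\frac12(1-2p_{g_*})\log3$ and $\beta:=R/(R+\kappa')$. By (4), $R<2\kappa'$, so $\beta<2/3$. Split $[N]$ into sets $A$ and $B$, with $|B|=\beta N+O(1)$ even. Choose $A'\subset A$ of size $|B|/2$. The set $A\setminus A'$ has size linear in $N$.

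Layer 1 divides $A$ into cells and uses $B$ as one group. W.h.p. its margin is $((1-\beta)R-o(1))N$, and $z^1=\pm w$, where $w=1$ on $B$ and $w$ is the cell majority on $A$.

Layer 2 uses triples made of two neurons of $B$ and one of $A'$. It uses $A\setminus A'$ as one group or as two halves, whichever makes the number of groups odd. W.h.p. all group sums of $w$ are positive, so $z^2=\mathbf1$. The triple containing $n\in A'$ contributes $w_n\log3$ to $\Lambda_2$. Hence w.h.p. the margin is $(\beta\kappa'-o(1))N$.

Both $(1-\beta)R$ and $\beta\kappa'$ equal $(1/R+1/\kappa')^{-1}$, which proves the right inequality of (c). At any smaller rate, Hoeffding's inequality and Lemma B.3 make the failure probability exponentially small. □

### E.3 The Converse for Two Layers

Suppose two-layer stacks store $M=\lfloor e^{rN}\rfloor$ patterns, with $r>0$. Fix $\varepsilon<r/3$, take $g_0$ as in Appendix D, and put $N_0:=N_0(\mathcal G^1)$. We prove three inequalities for large $N$.

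*Step 1: $\log|\mathcal T(\mathcal G^2)|\ge(r-\varepsilon)N$.* Otherwise, along a subsequence, the list $W$ of second-layer weights has entropy $o(M)$. Lemma B.4(ii) gives $\Pi(\mathcal G^1)\ge1/2-o(1)$. By Corollary B.1(i), the first layer has $e^{o(N)}$ weights. The total number of weights then contradicts Corollary B.1(ii).

*Step 2: $RN_0\ge(r-3\varepsilon)N$.* Otherwise Proposition D.1 applies to the first layer along a subsequence. W.h.p. the final output then equals a function of $y$, the other memories, and the class of $x^{(1)}$ for $\mathcal G^2$. Lemma B.4(i) and Corollary B.1(i) give $\log|\mathcal T(\mathcal G^2)|=o(N)$, contradicting Step 1.

*Step 3: $\log|\mathcal T(\mathcal G^2)|\le\frac{\log3}2(N-N_0)+\varepsilon N+O(1)$.* Call a small group $G$ of $\mathcal G^2$ *exposed* if at least half of its neurons lie in small groups of $\mathcal G^1$. Let $C(G)$ be the union of the small groups of $\mathcal G^1$ that meet $G$, so $|C(G)|\le g_0^2$. If $C(G')$ meets $C(G)$, then $G'$ meets $C(G)$. Thus, among more than $4g_0^2$ exposed groups, four have disjoint sets $C(G)$.

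Suppose four such groups exist, and store one memory. With probability at least $\rho^{4g_0^2}$, the noise $z$ equals $+1$ on two of the sets $C(G)$ and $-1$ on the other two. By (∗), the same holds for $z^1$, up to a global sign. There are now two cases.

- If no second-layer sum vanishes, these signs decide the majorities of the four groups.
- If some second-layer sum vanishes, the second layer changes at most one group.

In both cases $z^2$ takes both signs, so the failure probability is bounded away from zero. This contradicts storage, so there are only $O(1)$ exposed groups.

A small group of size $g$ that is not exposed contains $j>g/2$ neurons from large groups of $\mathcal G^1$. Hence $g\le2j-1\le3^{j/2}$. There are $N-N_0$ such neurons in total. The large groups of $\mathcal G^2$ contribute at most $\varepsilon N$ to $\log|\mathcal T(\mathcal G^2)|$, and Step 3 follows.

Combining the three steps and letting $\varepsilon\to0$ gives $r\le\frac{\log3}2(1-r/R)$. This is the left inequality of (c). □

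## F Remaining Proofs

### F.1 Proof of Proposition 3.1

Split $[N]$ into $A$ and $B$, with $|B|=N/2+O(1)$ divisible by four. Layer 1 uses $B$ as one group and divides $A$ into triples and at most two singletons. Layer 2 uses $A$ as one group and divides $B$ into pairs, so it has an odd number of groups.

Fix $z$ with at most $N/100$ negative entries. At most $N/100$ triples contribute $-\log3$ to the first margin $\Lambda_2$, and the others contribute $\log3$. Up to sign, $z^1$ equals $1$ on $B$ and has at most $3N/200$ negative entries on $A$. Thus $z^2=\mathbf1$. The two margins are at least
$$\Big(\frac16-\frac1{50}\Big)N\log3-O(\log N)\quad\text{and}\quad\frac N4\log2-O(\log N),$$
and both exceed $0.16N$ for large $N$. There are at most $e^{h(0.01)N}\le e^{0.057N}$ choices of $z$. By Lemma B.3 and a union bound over $z$ and the target memory, the failure probability is at most $4N^3M^2e^{(0.057-0.16)N}=o(1)$.

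For a single partition, (1) gives $T(uy)=uT(y)$ whenever $u$ flips two whole groups. The cues $x^{(1)}$ and $ux^{(1)}$ therefore cannot both be mapped to $x^{(1)}$ by an iterate of $T$. Hence any two groups together contain more than $N/100$ neurons, so $k\le200$ and $|\mathcal T(\mathcal G)|\le N^{200}$. Corollary B.1(ii), with $\rho=1/200$, gives $M\le N^{O(1)}$. □

### F.2 Proof of Theorem 4.1

Call a head *big* if its skeleton has more than $e^{rN/2}$ sets. Choose $g_0\ge2$ with $(\log g)/g\le r/4$ for all $g>g_0$. Every big head then has at least $\alpha N$ groups of size at most $g_0$, where $\alpha:=r/(4\log g_0)$.

We first find a set $J$ of $o(N)$ neurons that contains a whole group of every big head. If $H$ is bounded, pick one group of size at most $g_0$ from each, so that $|J|=O(1)$. In general, include each neuron independently with probability
$$\delta:=\big(\log(4H)/(\alpha N)\big)^{1/g_0}=o(1).$$
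A given big head has no group inside $J$ with probability at most $\exp(-\alpha N\delta^{g_0})=1/(4H)$. Also, $|J|\le2\delta N$ with probability at least $1/2$. A suitable $J$ therefore exists.

Fix $n\notin J$, and let $f(y)$ be the uniform average of $\Delta_n(y)$ over the coordinates in $J$. Every set in a big head meets $J$, so its term averages to zero. Thus $f$ lies in the span of $D\le He^{rN/2}$ fixed monomials in the coordinates outside $J\cup\{n\}$.

Let $y^{(\mu)}$ be the cues. The labels $x_n^{(\mu)}$ are uniform and independent of the cues' coordinates outside $J\cup\{n\}$. By Sauer's lemma, as $f$ ranges over a space of dimension $D$, the vector $(\mathbf 1\{f(y^{(\mu)})>0\})_\mu$ takes at most $(M+1)^D=e^{o(M)}$ values. Each value predicts more than $2M/3$ labels correctly with probability at most $e^{-M/18}$. So w.h.p., whatever the weights,
$$x_n^{(\mu)}f(y^{(\mu)})\le0\quad\text{for at least }M/3\text{ indices }\mu.$$

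For each such $\mu$, some assignment of the cue on $J$ makes $x_n^{(\mu)}\Delta_n\le0$. If also $y^{(\mu)}_n=-x_n^{(\mu)}$, then neuron $n$ is wrong after the update. Given the memories and the noise outside $J\cup\{n\}$, these assignments occur independently, each with probability at least $\rho^{|J|+1}=e^{-o(N)}$. Chebyshev's inequality gives the theorem with $\eta=\rho^{|J|+1}/4$. □

### F.3 Proof of Proposition 4.1

Split $[N]$ into $A$ and $B$, with $|B|=3N/4+O(1)$ divisible by four. Head 1 divides $A$ into cells and uses $B$ as one group. Head 2 divides $B$ into pairs and uses $A$ as one group. The heads have different numbers of groups, so their skeletons are disjoint and their fields add. By (4), $M\le3^{N/12}$.

A memory contributes nothing through head 2 if at least two of its pair sums vanish. At an input $x^{(1)}v$ with $v$ a function of $z$, this holds for all $\mu\ge2$ except with probability at most $MN2^{-|B|/2}=o(1)$. At the cue, it also holds w.h.p. for $\mu=1$.

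W.h.p. the first update is therefore that of head 1, whose margin is $(R/4-o(1))N$. By Lemma B.3, its output is w.h.p. $\pm x^{(1)}w$, where $w$ and the sign depend only on $z$. Moreover, $w$ equals $1$ on $B$ and has positive sum on $A$.

Head 2 has an odd number of groups. At this new input, its field at each neuron $n$ therefore has the sign of $x_n^{(1)}$, with magnitude at least $2^{|B|/2-1}\ge e^{0.25N}$. The field of head 1 has magnitude at most $MN3^{|A|/3}\le e^{0.19N}$. Hence the second update returns $x^{(1)}$. □
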